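\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Seg}{\mathcal S}
\newcommand{\D}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sco}{\operatorname{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weak Quasar-Convexity in a Mismatched Metric:\\ Nearly Tight Lower Bounds for Stochastic Gradient Methods\\ with Non-Isolated Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko and Li analyzed stochastic gradient descent (SGD) near non-isolated minima under weak quasar-convexity, which asks the negative gradient to point toward the nearest minimizer. Under this condition $O(\epsilon^{-2})$ stochastic gradients give accuracy $\epsilon$. We show that this rate does not survive any fixed error in the metric. Suppose the condition holds, with constant $\zeta$, after an unknown linear change of variables with condition number at most $k$, where $k>1$. Put $\rho=(k-1)^2/(4k\zeta)$. Up to logarithms, the optimal dimension-free complexity over all randomized algorithms is $\epsilon^{-3-4\rho}$ with noise and $\epsilon^{-1-2\rho}$ without it. The stochastic exponent therefore jumps from $2$ to $3$ at $k=1$. If the condition is only local, its radius must grow like $\epsilon^{-\rho}$, or no number of queries suffices. The same lower bounds hold under the original Euclidean condition for SGD with two unequal learning rates.
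\end{abstract}

\section{Introduction}

Stochastic gradient descent minimizes a loss $f$ on $\R^d$ by the iteration
\begin{equation}\label{sgd}
x_{n+1}=x_n-a_n\big(\nabla f(x_n)+\xi_n\big),
\end{equation}
with learning rates $a_n$ and centered noise $\xi_n$. In overparameterized models the minimizers form a continuum $\X$, and $f$ is typically not convex on any neighborhood of it \cite{FGJ,Liu}. For this situation Ko and Li \cite{KL} proposed \emph{weak quasar-convexity} (WQC):
\begin{equation}\label{wqc}
\ip{\nabla f(x)}{x-p}\ \ge\ \zeta\,\big(f(x)-f^*\big),\qquad p\text{ a point of $\X$ nearest to }x .
\end{equation}
They assume \eqref{wqc} within distance $r$ of $\X$. They bound the probability that SGD leaves this neighborhood, and they show that otherwise its best iterate has error of order $1/\sum_n a_n$ \cite[Theorems 3.1 and 3.2]{KL}. Liu et al.\ \cite{Liu} later studied \eqref{wqc} under the name \emph{aiming} and verified it for wide neural networks.

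WQC extends quasar-convexity (QC) \cite{HMR,HSS}, in which $p$ is one fixed minimizer. With tuned learning rates, both conditions give the convex sample complexity $O(\epsilon^{-2})$. They differ in one respect: the word ``nearest'' ties WQC to a metric, while QC is invariant under linear changes of variables. Such changes are routine. Rescaling a layer is one, and so is giving a layer its own learning rate. Ko and Li conclude by anticipating that their analysis extends to variants of SGD. It is natural to expect that a well-conditioned change of variables costs only a constant factor, as it does under convexity, QC and the Polyak--\L ojasiewicz (PL) inequality.

Existing results do not decide this. The local analysis of preconditioned SGD in \cite{Scott} works in the metric of the preconditioner. Oracle lower bounds are known for finding stationary points \cite{CDHS,Arj} and for PL functions \cite{YFL}. The closest result is due to Masiha, Kiyavash and Thiran \cite{MKT}. For $L$-smooth functions with $f-f^*\le\tau\|\nabla f\|$ on the initial sublevel set, they prove the lower bound $\Omega(L\tau^2/\epsilon+L\sigma^2\tau^4/\epsilon^3)$, which matches the SGD rate of \cite{Fat}. That bound concerns a class with no directional constraint on the gradient. It gives no lower bound under \eqref{wqc}, where $\epsilon^{-2}$ is attainable.

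This paper has two aims. The first is to show that a mismatch in the metric, however small, removes the whole advantage of WQC over gradient domination. The second is to find the exact exponents. Table~\ref{tab} summarizes the outcome.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Condition & Number of stochastic gradients & Radius $r$ of the neighborhood\\ \hline
QC, in any linear coordinates & $O(Q+\bar\sigma^2Q^2)$ & $O(R)$\\ \hline
WQC, $k=1$ (argument of \cite{KL}) & $O(Q+\bar\sigma^2Q^2)$ & $O(R)$\\ \hline
WQC, $k>1$ (this work) & $\widetilde\Theta(Q^{1+2\rho}+\bar\sigma^2Q^{3+4\rho})$ & $\widetilde\Theta(RQ^{\rho})$\\ \hline
\end{tabular}
\caption{Here $R$ bounds the initial distance to $\X$, $Q=LR^2/\epsilon$, $\bar\sigma=\sigma/(LR)$ and $\rho=(k-1)^2/(4k\zeta)$. Constants depend on $k$ and $\zeta$, and $\widetilde\Theta$ hides powers of $\log Q$.}\label{tab}
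\end{table}

Our contributions are the following.
\begin{itemize}
\item For every $k>1$ we prove the lower bounds in the last row. They hold for all randomized algorithms, even with unbounded queries and exact function values.
\item We show that plain SGD attains these bounds up to logarithms. In particular, acceleration is impossible on this class even without noise.
\item We construct losses satisfying the original hypotheses of \cite{KL} on which SGD with two unequal learning rates obeys the same lower bounds, for every schedule. Thus the dimension-free theory of \cite{KL} cannot be extended even to this variant.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, and $u_+=\max(u,0)$. The set $N_r(\X)$ is the closed Euclidean $r$-neighborhood of $\X$, with $N_\infty(\X)=\R^d$. For an invertible matrix $B$, put $\ip uv_B=\ip{Bu}{Bv}$ and $\|u\|_B=\|Bu\|$. The distance from $x$ to $\X$ in this norm is $\dist_B(x,\X)$, and $\Pi^B_\X(x)$ is the set of points of $\X$ that attain it. The condition number of $B$ is $\|B\|\|B^{-1}\|$.

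We fix $k\ge1$ and $\zeta\in(0,1]$. Unless stated otherwise, the constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $k$ and $\zeta$.

\begin{defn}[Algorithm]
An algorithm starts at $x_1=0$. At a query $x_n$ it receives $f(x_n)$ and $\nabla f(x_n)+\xi(x_n,\omega_n)$, where the samples $\omega_n$ are i.i.d. The next query is any measurable function of the earlier replies and an independent random seed. An output point counts as a query.
\end{defn}

\subsection{Assumptions}

\begin{assumption}\label{as1}
The gradient of $f$ is $L$-Lipschitz on $\R^d$. The set $\X=\arg\min f$ is non-empty and compact, and $\dist(0,\X)\le R$.
\end{assumption}

\begin{assumption}\label{as2}
For every $x$, $\mathbb E\,\xi(x,\omega)=0$ and $\mathbb E\|\xi(x,\omega)\|^2\le\sigma^2$.
\end{assumption}

These imply the local smoothness and noise assumptions of \cite{KL}. For a target accuracy $\epsilon>0$, set
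\[
Q=\frac{LR^2}{\epsilon},\qquad \rho=\frac{(k-1)^2}{4k\zeta},\qquad
N_*=Q^{1+2\rho}+\frac{\sigma^2}{L^2R^2}\,Q^{3+4\rho}.
\]

\section{Stochastic Gradient Methods with a Mismatched Metric}

\subsection{Weak Quasar-Convexity and Changes of Variables}

\begin{defn}
For $r\in(0,\infty]$, the class $\mathcal F_k(r)$ consists of the functions $f$ that satisfy Assumption~\ref{as1} and have the following property. For some $B$ with condition number at most $k$, inequality \eqref{wqc} holds for all $x\in N_r(\X)$ and all $p\in\Pi^B_\X(x)$.
\end{defn}

The case $k=1$ is the WQC condition of \cite{KL}. In general $f(x)=\tilde f(Bx)$, where $\tilde f$ satisfies that condition. Algorithms may know $k,\zeta,L,R,r,\sigma$ and $\epsilon$, but not $B$.

\begin{rem}[The case $k=1$]
Let $\Delta_n=\dist(x_n,\X)$ and $a_n=a\le\zeta/(2L)$. The one-step estimate of \cite{KL}, together with $\|\nabla f\|^2\le2L(f-f^*)$, gives
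\[
\mathbb E[\Delta_{n+1}^2\mid x_n]\le\Delta_n^2-a\zeta\big(f(x_n)-f^*\big)+a^2\sigma^2\qquad\text{on }N_r(\X).
\]
Take $a=\min\{\zeta/(2L),R/(\sigma\sqrt N)\}$ and stop at the exit time. Summation and Markov's inequality give the second row of Table~\ref{tab}. The first row follows in the same way, with the distance to a fixed minimizer in place of $\Delta_n$.
\end{rem}

When $k>1$, a gradient step can increase $\dist_B(x,\X)$ to first order. The next proposition limits this increase and explains the value of $\rho$. It is a form of Kantorovich's inequality, and we prove it in the appendix.

\begin{prop}\label{kant}
If $B$ has condition number at most $k$, then for all $u,v\in\R^d$,
\[
-\ip uv_B\,\ip uv\ \le\ \frac{(k-1)^2}{4k}\,\|u\|_B^2\,\|v\|^2 .
\]
\end{prop}

\subsection{Main Results on the Complexity}

\begin{theorem}[Lower Bounds]\label{lower}
Let $k>1$. There is a constant $C$ such that the following statements hold whenever $Q\ge C$.
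\begin{itemize}
\item[(i)] Let $N\le N_*/(\log Q)^C$, and let $d$ be even and sufficiently large. For every algorithm on $\R^d$ there are $f\in\mathcal F_k(\infty)$ and a noise satisfying Assumption~\ref{as2} such that
\begin{equation}\label{fail}
\mathbb P\Big\{\min_{n\le N}f(x_n)-f^*>\epsilon\Big\}\ge\frac34 .
\end{equation}
\item[(ii)] Let $r\le RQ^\rho/(\log Q)^C$, let $N$ be arbitrary, and let $d$ be even and sufficiently large. For every algorithm on $\R^d$ there is $f\in\mathcal F_k(r)$ for which \eqref{fail} holds with exact gradients.
\end{itemize}
The threshold for $d$ depends on $N$ and the parameters, but not on the algorithm.
\end{theorem}

\begin{theorem}[Matching Upper Bound]\label{upper}
There is a constant $C$ such that, if $Q\ge3$ and $r\ge CRQ^\rho$, there are a constant learning rate $a$ and an integer $N\le CN_*(\log Q)^2$ with the following property. For every $d$, every $f\in\mathcal F_k(r)$ and every noise satisfying Assumption~\ref{as2}, the iterates \eqref{sgd} satisfy
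\[
\mathbb P\Big\{\min_{n\le N}f(x_n)-f^*>\epsilon\Big\}\le\frac14 .
\]
\end{theorem}

\begin{rem}
The mismatch has two effects. First, the iterates can be led from distance $R$ out to distance $RQ^\rho$ from $\X$. This effect disappears continuously as $k\downarrow1$. Second, at that distance the problem is as hard as general gradient domination: $N_*$ is the bound of \cite{MKT} with $\tau=RQ^\rho$. This effect costs a full power of $\epsilon$ for every $k>1$.
\end{rem}

Now return to the Euclidean condition, and give half of the parameters a larger learning rate:
\begin{equation}\label{two}
u_{n+1}=u_n-a_nP\big(\nabla f(u_n)+\xi_n\big),\qquad u_1=0,\qquad P=\operatorname{diag}(I_{d/2},\,k^2I_{d/2}).
\end{equation}

\begin{cor}[Two Learning Rates]\label{cor}
Let $k>1$. There is a constant $C$ such that the following statements hold for $Q\ge C$, in a suitable dimension.
\begin{itemize}
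\item[(i)] If $N\le N_*/(\log Q)^C$, there are $f\in\mathcal F_1(\infty)$ and a noise satisfying Assumption~\ref{as2} for which the iterates \eqref{two} satisfy \eqref{fail}, for every sequence $(a_n)$.
\item[(ii)] If $r\le RQ^\rho/(\log Q)^C$, there is $f\in\mathcal F_1(r)$ for which \eqref{two} with exact gradients has $f(u_n)-f^*>\epsilon$ for all $n$, for every sequence $(a_n)$.
\end{itemize}
Here $\rho$ and $N_*$ are computed from the $k$ in \eqref{two}.
\end{cor}

\begin{rem}
Take $\zeta=1$. With equal learning rates, SGD needs $O(\epsilon^{-2})$ samples. With rates in ratio $2$ it needs about $\epsilon^{-3.12}$ in the worst case, and with ratio $100$ about $\epsilon^{-11.1}$. The proof also covers momentum and averaging, since it applies whenever each query is a prescribed linear combination of the earlier preconditioned gradients.
\end{rem}

\section{Complexity Analysis}

\subsection{The Hard Loss Function}\label{constr}

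Let $k>1$ and $b=(k-1)/(k+1)$, so that $b^2/(1-b^2)=\zeta\rho$. Let $m$ be an integer, always taken sufficiently large in terms of $k$ and $\zeta$. Put
\[
T=2^m,\quad \delta=\frac1{32m},\quad \nu=m^{-3},\quad \eta=m^{-4},\quad
\lambda=Tm^2,\quad r_0=A=Tm^4,\quad D=Tm^6 .
\]
Let $\hat\rho=(1-4\eta/b)\rho$, and define $R_0$ by $\eta^2R_0^2=A(D/R_0)^{1/\hat\rho}$. Since $(\rho-\hat\rho)\log T=o(1)$,
\begin{equation}\label{R0}
R_0=T^{(1+\rho)/(1+2\rho)}\,m^{O(1)} .
\end{equation}
In particular, $R_0/\sqrt T$ and $T/R_0$ eventually exceed any fixed power of $m$. We use the step function $s$ given by $s(u)=3u^2-2u^3$ on $[0,1]$, with $s=0$ to the left and $s=1$ to the right.

\paragraph{The metric.}
Let $d\ge2T+4$ be even. Group the coordinates of $x\in\R^d$ in pairs, the first of which are
\[
(t,y),\ (z_1,w_1),\ \dots,\ (z_{T+1},w_{T+1}).
\]
Write $z=(z_1,\dots,z_T)$ and $\bar w=(z_T,z_{T+1},w_1,\dots,w_{T+1})$. Note that $z_T$ belongs to both. Coordinates of another point $p$ are written $p_t$, $p_y$, and so on. Let $B$ act on every pair by
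\[
\begin{pmatrix}1&-b\\-b&1\end{pmatrix}.
\]
Its eigenvalues are $1\pm b$, so its condition number is $k$.

\paragraph{The chain.}
Let $\alpha(u)=s(4u-1)$, $\beta(u)=s((u+1)/2)$, and
\[
H_0(u)=\int_u^\infty\big(\min\{v-\delta,1-v\}\big)_+\,dv,\qquad
H_1(u)=\int_0^{u_+}\min\{v,v^{1/m}\}\,dv .
\]
With the convention $z_0=1$, define $F=F_0+F_1$ by
\[
F_0(z)=\sum_{i=1}^T\big[H_0(z_i)+1-\alpha(z_{i-1})\beta(z_i)\big],\qquad
F_1(z)=\sum_{i=1}^T\big[H_1(z_i-1)+H_1(-z_i-\delta)\big].
\]
Every term of $\partial_iF_0$ is non-positive. Their sum is at least $-8$ and vanishes if $|z_i|\ge1$. Also $uH_1'(u)\ge(1+1/m)H_1(u)$, because $H_1'(u)/u^{1/m}$ is non-decreasing on $(0,\infty)$. Hence
\begin{equation}\label{chain}
0\le F_0\le2T,\qquad |\ip{\nabla F_0}z|\le8T,\qquad \ip{\nabla F_1}z\ge\Big(1+\frac1m\Big)F_1\ge0 .
\end{equation}
For $\|x\|\le4D$ we also have $|\partial_iF_1|\le(4D)^{1/m}\le C$.

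\paragraph{The minimizers.}
We use fewer than $4T$ labels $\iota$. Each has an affine \emph{score} $\sco_\iota(z)$ and a \emph{direction} $V_\iota\in\R^T$.
\begin{itemize}
\item Each dyadic interval $[i,j]\subset[0,T]$ of length $2^{m-l}$, $0\le l\le m$, is a label. Its score is $z_i-z_j+8\delta l$ and its direction is $e_{\lceil(i+j)/2\rceil}$.
\item Each $i\in\{1,\dots,T\}$ gives an \emph{upper} label with score $(z_i-1)/(3\delta)$ and direction $-e_i$, and a \emph{lower} label with score $-z_i/(3\delta)$ and direction $e_i$.
\end{itemize}
Write $\sco_\iota(z)=\ip{q_\iota}z+\sco_\iota(0)$. Both $\|q_\iota\|$ and $|\sco_\iota(0)|$ are $O(m)$. Define $v_\iota\in\R^d$ by the coordinates
\[
z=\lambda V_\iota,\qquad (w_1,\dots,w_T)=\frac{\lambda}{2b}\big((1+b^2)V_\iota-q_\iota\big),
\]
with $w_{T+1}\ge0$ chosen so that $\|v_\iota\|_B^2=\lambda^2m^3-2\lambda\sco_\iota(0)$, and with all other coordinates zero. This choice is possible because the displayed coordinates contribute only $O(\lambda^2m^2)$.

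Let $o=(D,bD,0,\dots,0)$ and $o_\iota=o+v_\iota$. The $z$-part of $B^2v_\iota$ is $\lambda q_\iota$, and $\ip o{v_\iota}_B=0$. Therefore
\begin{equation}\label{voronoi}
\|x-o_\iota\|_B^2=\|x-o\|_B^2+\lambda^2m^3-2\lambda\Big(\sco_\iota(z)+O\big(m^{3/2}\|\bar w\|\big)\Big).
\end{equation}
The set of minimizers will be a segment that ends in a cluster of overlapping balls:
\[
\X=\Seg\cup\bigcup_\iota\{x:\|x-o_\iota\|_B\le r_0\},\qquad
\Seg=\{(u,bu,0,\dots,0):3R_0\le u\le D\}.
\]
Since $\|v_\iota\|_B=O(r_0m^{-1/2})$, every ball contains $o$. All points of the balls lie within $O(D/m^2)$ of $o$. Put
\[
\tau(x)=\frac{t-by}{1-b^2},\qquad Y(t)=\eta\sqrt{R_0^2+t^2}.
\]
The $B$-nearest point of $\Seg$ to $x$ has $t$-coordinate $\min\{D,\max\{3R_0,\tau(x)\}\}$. Every $p\in\X$ satisfies
\begin{equation}\label{inX}
\|p\|\le2D,\qquad p_t\ge3R_0,\qquad p_y\ge2Y(p_t).
\end{equation}

\paragraph{The slope.}
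Let $t_1=D/(1+\zeta\hat\rho)$ and $t_2=(t_1+D)/2$. Let $\chi$ equal $1$ on $[2R_0,t_1]$ and $0$ outside $[R_0,t_2]$, and interpolate it linearly in between. Define
\[
\varphi(t)=\frac A{\hat\rho}\int_t^\infty\chi(u)\Big(\frac Du\Big)^{1/\hat\rho}\frac{du}u ,
\]
with the integrand taken to be zero where $\chi=0$. Then $\varphi$ is non-increasing, convex on $[2R_0,\infty)$, and zero on $[t_2,\infty)$. Since $t_2\le D$,
\begin{equation}\label{phi}
0\le\varphi\le\eta^2R_0^2,\qquad
-\hat\rho\,t\,\varphi'(t)=A(D/t)^{1/\hat\rho}\ge\varphi(t)+A\quad\text{for }t\in[2R_0,t_1].
\end{equation}

\paragraph{The guard.}
Let $H_2(u)=\int_0^{u_+}\min\{v,\nu\}\,dv$, and set
\[
\ell_1=\sqrt{\nu^2+\|\bar w\|^2}-y-3\nu,\qquad \ell_2=y-\nu,\qquad \Lambda=H_2(\ell_1)-H_2(\ell_2).
\]
The function $\Lambda$ is $3\nu$-Lipschitz. It vanishes when $|y|<\nu$ and $\|\bar w\|<\nu$.

\paragraph{Assembly.}
Put $W=(3R_0-t)_+^2$, $\Gamma=2T+F_0+\Lambda$, and
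\[
\psi_1=1-s\Big(\frac y{Y(t)}-1\Big),\qquad
\psi_2=1-s\Big(\frac yT-1\Big)\,s\Big(\frac{4\tau(x)}D-1\Big).
\]
The main part of the loss is
\begin{equation}\label{g}
g=W+\psi_1\,(\varphi+\Gamma)+\psi_2F_1 .
\end{equation}

\subsection{Outline of the Proof}

After a random rotation, an algorithm cannot find the coordinates $y$ and $\bar w$. It sees only $W(t)+\varphi(t)+2T+F(z)$, and it has to discover $z_1,z_2,\dots$ one at a time. Noise makes each discovery expensive. These devices are not new. Random rotations are used in \cite{WS,CDHS}, the product coupling in $F_0$ follows \cite{CDHS}, and the noise is that of \cite{Arj}.

Our task is to make such a function satisfy \eqref{wqc} everywhere. The segment $\Seg$ starts at distance about $R_0$ from the origin. The $B$-nearest point of $\Seg$ to $(t,0,\dots,0)$ lies ahead of it, at $(1+\zeta\rho)t$. This allows the loss to decay as slowly as $t^{-1/\rho}$ until $t$ is of order $D$.

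From there on, a ball is nearest. The gradient of the chain turns through $T$ orthogonal directions within a tiny region, and the direction to the nearest ball must follow it. Here $b\ne0$ is used a second time. By \eqref{voronoi}, the vector $q_\iota$ decides which ball is nearest, while $V_\iota$ is the visible direction to that ball. In the Euclidean metric these two vectors would coincide. With $b\neq0$ we can prescribe them independently. The scores then imitate a binary search for a coordinate where $F$ has a large derivative. When $\bar w$ is large enough to disturb the search, the guard supplies \eqref{wqc} instead.

For the upper bound, Proposition~\ref{kant} shows that $\dist_B(x,\X)\,(f(x)-f^*)^\rho$ is almost non-increasing along SGD.

\subsection{Some Useful Lemmas}

\begin{lemma}[Selection]\label{select}
Suppose $|z_T|\le\delta$ and $\sco_\iota(z)\ge\max_{\iota'}\sco_{\iota'}(z)-\delta$. Then $-\ip{\nabla F(z)}{V_\iota}\ge\delta$.
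\end{lemma}

\begin{proof}
The interval $[0,T]$ has score at least $1-\delta$, so $\sco_\iota(z)\ge1-2\delta$. If $\iota$ is the upper label of $i$, then $z_i\ge1+2\delta$ and $\partial_iF=H_1'(z_i-1)\ge\delta$. If it is the lower label, then $z_i\le-2\delta$ and $-\partial_iF\ge H_1'(\delta)=\delta$.

Now let $\iota=[i,j]$, and put $E=\max_n\dist(z_n,[0,1])$. As $8\delta m=1/4$, we have $\sco_\iota(z)\le5/4+2E$. Comparison with the upper and lower labels gives $E/(3\delta)\le5/4+2E+\delta$. Hence $E\le5\delta$.

If $j-i\ge2$, let $n$ be the midpoint. Comparison with the two halves of $[i,j]$ gives
\[
z_n\ge z_j+7\delta\ge2\delta,\qquad z_n\le z_i-7\delta\le1-2\delta .
\]
So $-\partial_nF\ge-H_0'(z_n)\ge\delta$.

If $j-i=1$, then $z_{j-1}-z_j\ge3/4-2\delta$. Since $E\le5\delta$, this forces $z_{j-1}\ge1/2$ and $|z_j|\le1/2$. So $-\partial_jF\ge\alpha(z_{j-1})\beta'(z_j)\ge9/16$.
\end{proof}

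\begin{lemma}[Regularity]\label{reg}
On $\{\|x\|\le4D\}$ the gradient of $g$ is $C$-Lipschitz, and $\Gamma\ge T$ wherever $\psi_1>0$. In particular $g\ge T\psi_1$ there. Both $g$ and $\nabla g$ vanish on $\X$.
\end{lemma}

\begin{proof}
All factors in \eqref{g} have locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere. The Hessians of $F_0$ and $F_1$ are tridiagonal with bounded entries. The Hessian of $\Lambda$ is bounded because $H_2''\le1$, $H_2'\le\nu$ and $\|\nabla^2\ell_1\|\le1/\nu$.

Next, $|\varphi'|\le C\eta^2R_0$, $|\varphi''|\le C\eta^2$, $|\Gamma|\le C\nu D$ and $\|\nabla\Gamma\|\le C\sqrt T$. By \eqref{R0} and \eqref{phi}, the derivatives of $\varphi+\Gamma$ of order $i=0,1,2$ are thus $O((\eta R_0)^{2-i})$. Those of $\psi_1$ are $O((\eta R_0)^{-i})$, since $Y\ge\eta R_0$, $|Y'|\le\eta$ and $0\le Y''\le\eta^2/Y$. Similarly, $F_1\le C\sqrt TD\le T^2$ and $\|\nabla F_1\|\le C\sqrt T$, while the derivatives of $\psi_2$ of order $i$ are $O(T^{-i})$. The product rule gives the Lipschitz bound.

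If $\psi_1>0$, then $y<2Y(t)\le C\eta D$. So $\Lambda\ge-C\nu\eta D=-CT/m$, and $\Gamma\ge T$. Finally, $W$ and $\psi_1$ vanish on $\X$ by \eqref{inX}, $F_1$ vanishes on $\Seg$, and $\psi_2$ vanishes on the balls. These functions are non-negative, so their gradients vanish at the same points.
\end{proof}

Given $x$ and $p\in\Pi^B_\X(x)$, write
\[
\D h=\ip{\nabla h(x)}{x-p}-\zeta h(x)
\]
for any differentiable $h$. When $f^*=0$, condition \eqref{wqc} reads $\D f\ge0$.

\begin{lemma}[Key Inequality]\label{key}
If $\|x\|\le4D$, $x\notin\X$ and $p\in\Pi_\X^B(x)$, then $\D g\ge\psi_1(x)$.
\end{lemma}

\begin{proof}
\emph{Step 1: when a ball is nearest.} Suppose $p$ lies in the ball with label $\iota$. Then $\iota$ minimizes $\|x-o_\iota\|_B$, and
\[
x-p=\theta\,(x-o_\iota),\qquad \theta=1-r_0/\|x-o_\iota\|_B\in(0,1).
\]
Let $p'$ be the $B$-nearest point of $\Seg$ to $x$. We have $\|x-o\|_B\le\|x-p'\|_B+2r_0$, and $\Seg$ is convex. Hence
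\[
\|p'-o\|_B^2\le\|x-o\|_B^2-\|x-p'\|_B^2\le Cr_0D=CD^2/m^2 .
\]
It follows that $\tau(x)\ge D/2$.

If $\psi_2>0$, we conclude that $y<2T$. Then either $y\le0$, or $t\ge(1-b^2)D/2$ and $Y(t)\ge2T$. In both cases $\psi_1=1$. Thus $\psi_2\le\psi_1$.

If $\psi_1>0$, then $y\le C\eta D$. This gives $p_y-y\ge bD/2$ and $\theta\ge1-Cm^{-2}$, so $\theta(1+1/m)\ge1\ge\zeta$. The $z$-part of $x-p$ is $\theta(z-\lambda V_\iota)$, and \eqref{chain} yields
\begin{equation}\label{ball}
\D(2T+F_0)\ge-12T-\theta\lambda\ip{\nabla F_0}{V_\iota},\qquad
\D F_1\ge-\theta\lambda\ip{\nabla F_1}{V_\iota}.
\end{equation}
Both right-hand sides are at least $-C\lambda$.

\emph{Step 2: the cutoffs.} We claim that $\ip{\nabla\psi_i}{x-p}\ge0$ for $i=1,2$, wherever $p$ lies. If $\nabla\psi_1\ne0$, then $\kappa=y/Y(t)\in(1,2)$. Convexity of $Y$ and \eqref{inX} give
\[
Y(t)\,\ip{\nabla(y/Y)}{p-x}=p_y-y-\kappa Y'(t)(p_t-t)\ge p_y-\kappa Y(p_t)\ge0 .
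\]
This proves the claim for $\psi_1$.

In $\psi_2$, the derivative of the first factor contributes only if $y<2T$ and $\tau(x)>D/4$. Then $p_y\ge bD/4>y$, so the contribution is non-negative. The derivative of the second factor contributes only if $D/4<\tau(x)<D/2$. By Step 1 we then have $p\in\Seg$ and $\tau(p)=\tau(x)$, so the contribution is zero.

By Lemma~\ref{reg}, each cutoff multiplies a function that is non-negative wherever the cutoff is positive. Therefore
\begin{equation}\label{split}
\D g\ge\D W+\psi_1(\D\varphi+\D\Gamma)+\psi_2\D F_1 .
\end{equation}
Since $p_t\ge3R_0$, we have $\D W\ge W\ge0$. Also $|\D\Lambda|\le C\nu D$. If $p\in\Seg$, then $p_z=0$, so \eqref{chain} gives $\D F_1\ge0$ and $\D(2T+F_0)\ge-12T$. Together with \eqref{ball} and $\lambda\le\nu D$, this shows that in all cases
\begin{equation}\label{crude}
\psi_1\D\Gamma+\psi_2\D F_1\ge-C\nu D\,\psi_1 .
\end{equation}

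\emph{Step 3: $t\le2R_0$.} Here $W\ge R_0^2$. Since $\varphi$ is non-increasing and $p_t>t$, we have $\D\varphi\ge-\eta^2R_0^2$. By \eqref{R0}, \eqref{split} and \eqref{crude}, $\D g\ge(1-\eta^2)R_0^2-C\nu D\ge1$.

From now on let $t>2R_0$. We may assume $\psi_1>0$, since otherwise \eqref{split} and \eqref{crude} already give $\D g\ge0$.

\emph{Step 4: $p$ lies in no ball.} Then $p\in\Seg\setminus\{o\}$, so $\tau(x)\le p_t<D$. From $y<2Y(t)\le4\eta t$ we get
\[
\tau(x)-t=\frac{b(bt-y)}{1-b^2}\ge\zeta\hat\rho\,t .
\]
Hence $t<t_1$ and $p_t-t\ge\zeta\hat\rho t$. Now \eqref{phi} gives $\D\varphi\ge\zeta A$. Since $A=m\nu D$, we obtain $\D g\ge\psi_1(\zeta A-C\nu D)\ge\psi_1$.

\emph{Step 5: $p$ lies in the ball with label $\iota$.} We have $\varphi(p_t)=0$, so $\D\varphi\ge0$ by convexity. The function $\ell_1$ is convex with $\ell_1(p)\le-bD/2$, and $uH_2'(u)\ge H_2(u)\ge0$. Using also $p_y-y\ge bD/2$, we find
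\[
\D\Lambda\ge\frac{bD}2\big(H_2'(\ell_1)+H_2'(\ell_2)\big)\ge0 .
\]
If $\max\{\ell_1,\ell_2\}\ge\nu$, then \eqref{ball}, \eqref{split} and $\psi_2\le\psi_1$ give $\D g\ge\psi_1(b\nu D/2-C\lambda)$. This is at least $\psi_1$ because $\nu D=m\lambda$.

Otherwise $y<2\nu$ and $\|\bar w\|<6\nu$. Then $\psi_1=\psi_2=1$ and $|z_T|\le\delta$. The error term in \eqref{voronoi} is $O(m^{-3/2})$, which is less than $\delta/2$. So Lemma~\ref{select} applies to $\iota$, and \eqref{ball} gives
\[
\D g\ge\theta\lambda\delta-12T\ge Tm/64-12T\ge1 .\qedhere
\]
\end{proof}

The function $g$ has zeros outside $\X$, and we have controlled it only on a ball. The next two lemmas deal with both points. The first is proved in the appendix.

\begin{lemma}\label{G}
There is a function $G\ge0$ on $\R^d$, with locally Lipschitz gradient and zero set $\X$, such that $\D G\ge0$ for all $x$ and all $p\in\Pi_\X^B(x)$.
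\end{lemma}

\begin{lemma}[The Loss]\label{loss}
Let $\chi_0(x)=1-s(\|x\|/D-3)$. There are a constant $K=K(k,\zeta)\ge1$ and a number $\gamma>0$ such that
\[
f=\chi_0\cdot\big[g+\gamma\,s(y/\nu-1)\,G\big]+K(\|x\|-2D)_+^2
\]
has the following properties.
\begin{itemize}
\item[(a)] $\nabla f$ is $C_1$-Lipschitz with $C_1=C_1(k,\zeta)$. Moreover $f^*=0$, $\arg\min f=\X$ and $\dist(0,\X)\le5R_0$.
\item[(b)] $\D f\ge0$ for all $x\in\R^d$ and all $p\in\Pi_\X^B(x)$.
\item[(c)] If $\|x\|>4D$, or if $|y|<\nu$ and $\|\bar w\|<\nu$, then
\begin{equation}\label{visible}
f(x)=\chi_0(x)\big[W(t)+\varphi(t)+2T+F(z)\big]+K(\|x\|-2D)_+^2\ \ge\ 2T .
\end{equation}
\end{itemize}
Let $f^\circ$ be defined in the same way, with the same $\X$, but with $z_0=0$ in $F_0$. Then $f^\circ$ satisfies (a) and (c), and it satisfies (b) on $N_{cD}(\X)$.
\end{lemma}

\begin{proof}
Put $h=\gamma\,s(y/\nu-1)G$. Choose $\gamma$, depending on $m$ and $d$, so small that $\nabla h$ is $1$-Lipschitz and $|\D h|\le1$ on $\{\|x\|\le4D\}$. The function $g+h$ and its gradient vanish on $\X$. By Lemma~\ref{reg}, they are therefore $O(D^2)$ and $O(D)$ on this ball. So $\chi_0(g+h)$ has a $C$-Lipschitz gradient on $\R^d$, and $|\D(\chi_0(g+h))|\le CD^2$.

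Clearly $f\ge0$ and $f=0$ on $\X$. Suppose $f(x)=0$. Then $\|x\|\le2D$ and $\psi_1(x)=0$, so $y>2\nu$. Hence $G(x)=0$ and $x\in\X$. Since $(3R_0,3bR_0,0,\dots,0)\in\X$, this proves (a).

By \eqref{inX}, $\D(\|x\|-2D)_+^2\ge(\|x\|-2D)_+^2$. For a large constant $K$, this proves (b) when $\|x\|\ge3D$. Now let $\|x\|<3D$ and $x\notin\X$. If $y\ge2\nu$, then $\D h\ge0$ and $\D g\ge0$. If $y<2\nu$, then $\D g\ge\psi_1=1\ge-\D h$. For $x\in\X$ there is nothing to prove.

Part (c) follows from the definitions. For $f^\circ$, only Lemma~\ref{select} is lost. That lemma was used only at the end of Step 5, where $p_y-y\ge bD/2$. There $\dist(x,\X)\ge\frac12\|x-p\|_B>cD$.
\end{proof}

The last lemma is a version of the random rotation argument of \cite{WS,CDHS}. A proof is included in the appendix.

\begin{lemma}[Hidden Directions]\label{hidden}
Fix $M$, $N$ and sets $\emptyset=I_0\subset I_1\subset\dots\subset I_N\subset\{1,\dots,M\}$. Let $u_1,\dots,u_M$ be a uniformly random orthonormal family in $\R^d$. In round $n$, a randomized player chooses $x_n$ based on what it has seen. It is then shown all the numbers $\ip{u_i}{x_n}$, $i\le M$, and the vectors $u_i$, $i\in I_n$. For every $\epsilon'>0$,
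\[
\mathbb P\big\{|\ip{u_i}{x_n}|\le\epsilon'\|x_n\|\ \text{ for all }n\le N,\ i\notin I_{n-1}\big\}\longrightarrow1\qquad(d\to\infty),
\]
uniformly over players and over the sets $I_n$.
\end{lemma}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{lower}]
We first work in the units of Section~\ref{constr}, with a noise level $\hat\sigma\ge0$.

\emph{The noise.} Let $j=j(x)$ be the largest $i\in\{1,\dots,T\}$ with $|z_i|\ge\delta$, or $0$ if there is none. By the definition of $F$, we have $\partial_iF(z)=0$ for $i>j+1$, and $|\partial_{j+1}F(z)|\le1$ if $j<T$. Let $\omega$ be Bernoulli with mean $p_0=1/(1+\hat\sigma^2)$. Put
\[
\xi(x,\omega)=\Big(\frac\omega{p_0}-1\Big)\,\chi_0(x)\,\partial_{j+1}F(z)\,e_{z_{j+1}}
\]
if $j<T$, and $\xi=0$ if $j=T$. This noise is centered, and its variance is at most $\hat\sigma^2$.

\emph{The rotation.} Let $U$ be a uniformly random orthogonal matrix. Run the algorithm on $f(U^\top x)$ with noise $U\xi(U^\top x,\omega)$ for
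\begin{equation}\label{budget}
N\le T(1+\hat\sigma^2)/8
\end{equation}
rounds. Let $J_n=\omega_1+\dots+\omega_n$. By Markov's inequality, $J_N<T$ with probability at least $7/8$. Condition on such a sequence of samples.

Let $u_1,\dots,u_M$ be the first $M=2T+4$ columns of $U$. For $n\ge1$, let $I_n$ index the coordinates $t,z_1,\dots,z_{J_n}$. Call the query $x_n$ \emph{blind} if $\|x_n\|>4D$, or if $|\ip{u_i}{x_n}|<\nu/M$ for all $i\notin I_{n-1}$.

At a blind query, \eqref{visible} holds in a neighborhood of $U^\top x_n$. If $\|x_n\|>4D$, the stochastic gradient is a known multiple of $x_n$. Otherwise $j(U^\top x_n)\le J_{n-1}$, and the term containing $\partial_{j+1}F$ is cancelled by the noise unless $\omega_n=1$. In both cases the stochastic gradient is a linear combination of $x_n$ and the vectors $u_i$, $i\in I_n$. Its coefficients and the function value are determined by $\omega_n$, $\|x_n\|$ and the numbers $\ip{u_i}{x_n}$.

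So a player in Lemma~\ref{hidden} can reproduce the queries of the algorithm, up to and including the first one that is not blind. Apply that lemma with $\epsilon'=\nu/(5MD)$. For large $d$, all $N$ queries are blind with conditional probability at least $7/8$. Hence, with probability at least $49/64>3/4$, every queried value is at least $2T$. By averaging, the same bound holds for some fixed $U$.

For $f^\circ$ we use exact gradients, and we let $I_n$ index only $t$. The gradient of the modified chain vanishes when $\max_i|z_i|<\delta$. So the same argument applies, now for every $N$.

\emph{Scaling.} Let $\ell=R/(5R_0)$, and replace $f$ by $(L\ell^2/C_1)f(x/\ell)$. Rescale $f^\circ$ in the same way, and rescale the noise like the gradient. Assumption~\ref{as1} then holds, and Assumption~\ref{as2} holds if we take $\hat\sigma=5C_1R_0\sigma/(LR)$. Rotation and scaling preserve \eqref{wqc} and the condition number of the metric. The value $2T$ becomes $2TLR^2/(25C_1R_0^2)$, which exceeds $\epsilon$ provided that
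\[
25C_1R_0^2/T\le Q .
\]
Choose the largest $m$ with this property. By \eqref{R0}, $m$ is of order $\log Q$, and
\[
T=Q^{1+2\rho}(\log Q)^{O(1)},\qquad
TR_0^2=Q^{3+4\rho}(\log Q)^{O(1)},\qquad
D/R_0=Q^\rho(\log Q)^{O(1)}.
\]
The right-hand side of \eqref{budget} is thus at least $N_*/(\log Q)^C$, which proves (i). The rescaled $f^\circ$ satisfies \eqref{wqc} up to the radius $cD\ell\ge RQ^\rho/(\log Q)^C$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Assume $f^*=0$, and scale $B$ so that its singular values lie in $[1,k]$. Write $f_n=f(x_n)$ and $g_n=\nabla f(x_n)$. Choose $p_n\in\Pi_\X^B(x_n)$ measurably, and put
\[
\Delta_n=\|x_n-p_n\|_B,\qquad \kappa_n=a\|g_n\|^2/f_n .
\]
Smoothness gives $f_n\le L\Delta_n^2/2$ and $\|g_n\|^2\le2Lf_n$. Also $f_1\le LR^2$ and $\Delta_1\le kR$.

Suppose $f_n,f_{n+1}>\epsilon$. Smoothness and $\log u\le u-1$ give
\begin{equation}\label{logf}
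\log\frac{f_{n+1}}{f_n}\le-(1-aL)\kappa_n+E_n,\qquad
E_n=\frac{-a\ip{g_n}{\xi_n}+La^2\|\xi_n\|^2}{f_n}.
\end{equation}
If also $x_n\in N_r(\X)$, then \eqref{wqc} and Proposition~\ref{kant} give $-\ip{x_n-p_n}{g_n}_B\le\rho\Delta_n^2\|g_n\|^2/f_n$. Expanding $\Delta_{n+1}^2\le\|x_{n+1}-p_n\|_B^2$, we obtain
\begin{equation}\label{logd}
\log\frac{\Delta_{n+1}^2}{\Delta_n^2}\le(2\rho+k^2aL)\kappa_n+E_n',\qquad
E_n'=\frac{-2a\ip{x_n-p_n}{\xi_n}_B+2k^2a^2\|\xi_n\|^2}{\Delta_n^2}.
\end{equation}

Set $E_n=E_n'=0$ from the first time that $f_n\le\epsilon$, and let $v=k^2La^2\sigma^2/\epsilon$. Each of $E_n$ and $E_n'$ is the sum of a martingale difference with variance at most $2v$ and a non-negative term with mean at most $v$. Suppose that
\begin{equation}\label{steps}
Nv\le\frac1{24},\qquad aL\le\frac1{2\log Q}.
\end{equation}
By Doob's maximal inequality and Markov's inequality, with probability at least $1-6Nv\ge3/4$, all partial sums of $(E_n)_{n\le N}$ and of $(E'_n)_{n\le N}$ are at most $2$.

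On this event, suppose that $f_1,\dots,f_N>\epsilon$. Summing \eqref{logf} gives
\[
\sum_{n<N}\kappa_n\le\frac{\log Q+2}{1-aL}\le\log Q+5 .
\]
Summing \eqref{logd} then shows that $\Delta_n\le\bar\Delta:=C_0RQ^\rho$ as long as the earlier iterates lie in $N_r(\X)$, where $C_0=C_0(k,\zeta)\ge1$. If $r\ge\bar\Delta$, this bound holds for all $n\le N$ by induction. Now \eqref{wqc} gives $\zeta f_n\le\|g_n\|\bar\Delta$, so $\kappa_n\ge a\zeta^2\epsilon/\bar\Delta^2$. Therefore
\[
(N-1)a\le\Theta:=\frac{\bar\Delta^2(\log Q+5)}{\zeta^2\epsilon}.
\]
Choose
\[
a=\min\Big\{\frac1{2L\log Q},\ \frac{\epsilon}{96k^2L\sigma^2\Theta}\Big\},\qquad N=\lceil3\Theta/a\rceil .
\]
Since $a\le\Theta$, we have $Na\le4\Theta$, which gives \eqref{steps}. We also have $(N-1)a\ge2\Theta$, a contradiction. Finally, $N\le4\Theta/a\le CN_*(\log Q)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take the rescaled loss $f$ and its noise from the proof of Theorem~\ref{lower}, with $R/k$ in place of $R$. Write $B=(1-b)O^\top P^{1/2}O$ with $O$ orthogonal. Put
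\[
u=P^{1/2}Ox,\qquad \tilde f(u)=f(x),\qquad \tilde\xi(u,\omega)=P^{-1/2}O\xi(x,\omega).
\]
Then $\|u\|=\|x\|_B/(1-b)$ and $\|x\|\le\|u\|\le k\|x\|$. So $\tilde f\in\mathcal F_1(\infty)$, and $\tilde\xi$ satisfies Assumption~\ref{as2}. Iteration \eqref{two} for $\tilde f$ is exactly \eqref{sgd} for $f$. Since \eqref{sgd} commutes with rotations, its function values do not depend on $U$. This proves (i).

For (ii), use $f^\circ$ in place of $f$. By \eqref{visible}, gradient descent started at $0$ stays on the $t$-axis, where the rescaled loss exceeds $\epsilon$.
\end{proof}

\section{Summary and Discussions}

Weak quasar-convexity gives SGD the convex sample complexity when the algorithm and the condition use the same metric. We have determined, up to logarithms, what remains when the two metrics differ: the complexity is $\epsilon^{-3-4\rho}$, and the condition must hold out to distance $\epsilon^{-\rho}$. An extension of the theory of \cite{KL} to preconditioned methods therefore needs a further hypothesis, such as \eqref{wqc} in the metric of the preconditioner.

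The lower bounds are worst-case statements. The hard loss depends on $\epsilon$, and we have not optimized the dimension or the powers of $\log Q$. The noise satisfies the moment conditions of \cite{KL} but is not continuous in $x$, so variance reduction with smooth sample losses is not covered. Our constants also degenerate as $k\downarrow1$. It remains open how small $k-1$ must be, as a function of $\epsilon$, for the rate $\epsilon^{-2}$ to persist.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{kant}]
Scale $B$ so that $H=B^\top B$ has spectrum in $[1,k^2]$. Then $(H-I)(k^2I-H)$ is positive semidefinite, so
\[
2k\|Hu\|\|u\|\le\|Hu\|^2+k^2\|u\|^2\le(k^2+1)\|u\|_B^2 .
\]
The non-zero eigenvalues of the symmetric part of $(Hu)u^\top$ are among the numbers $\frac12(\|u\|_B^2\pm\|Hu\|\|u\|)$. Hence
\[
-\ip{Hu}v\ip uv\le\frac12\Big(\frac{k^2+1}{2k}-1\Big)\|u\|_B^2\|v\|^2=\frac{(k-1)^2}{4k}\|u\|_B^2\|v\|^2 .\qedhere
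\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{G}]
For $x\notin\X$, let $d_\Seg$ and $d_\iota$ be the $B$-distances to $\Seg$ and to the ball with label $\iota$. Put $d_*=\min_\iota d_\iota$, $\mu=m+2$, and
\[
E=\Big(\sum_\iota d_\iota^{-\mu}\Big)^{-1/\mu},\qquad G=(d_\Seg E)^3 .
\]
Set $G=0$ on $\X$. Off $\X$, the functions $d_\Seg$ and $E$ have bounded, locally Lipschitz gradients. Their Hessians are $O(1/d_\Seg)$ and $O(1/E)$, with constants that may depend on $m$. Thus $\nabla^2G$ is bounded on bounded subsets of $\R^d\setminus\X$. Near $\X$ we have $G=O(\dist(x,\X)^3)$ and $\nabla G\to0$. So $\nabla G$ is locally Lipschitz on $\R^d$.

There are fewer than $2^\mu$ labels, so $d_*/2\le E\le d_*$. We have $\nabla E=\sum_\iota\pi_\iota\nabla d_\iota$ with $\pi_\iota=(E/d_\iota)^{\mu+1}$. Since $\sum_\iota(E/d_\iota)^\mu=1$, the power mean inequality gives $1/2\le\sum_\iota\pi_\iota\le1$.

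Let $n_\Seg$, $n_\iota$ and $n$ be the $B$-unit vectors that point to $x$ from its nearest point on $\Seg$, from $o_\iota$ and from $o$, respectively. Then
\[
\|n_\iota-n\|_B\le2\|v_\iota\|_B/r_0=O(m^{-1/2}).
\]
Also $\ip{n_\Seg}n_B\ge0$, because $\Seg$ is convex and contains $o$. Now
\[
\ip{\nabla\log(d_\Seg E)}{x-p}=\frac{\ip{n_\Seg}{x-p}_B}{d_\Seg}+\sum_\iota\pi_\iota\frac{\ip{n_\iota}{x-p}_B}E .
\]
If $x-p=d_\Seg n_\Seg$, then $d_\Seg\le2E$ and the right-hand side is at least $1-O(m^{-1/2})$. If $x-p=d_*n_\iota$ for some $\iota$, then $E\le d_*\le d_\Seg$ and it is at least $1/2-O(m^{-1/2})$. Both bounds exceed $1/3$. So $\ip{\nabla G}{x-p}\ge G\ge\zeta G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hidden}]
Condition on the player's seed. At any moment, let $\mathcal V$ be the span of the queries and the vectors shown so far, and let $\mathsf P$ be the orthogonal projector onto $\mathcal V$. Let $\Xi$ be the maximum of $\|\mathsf Pu_i\|^2$ over the vectors not yet shown. Initially $\Xi=0$.

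Applying to all $u_i$ an orthogonal map that fixes $\mathcal V$ pointwise does not change the history. So the conditional law of $(u_i)$ is invariant under such maps. A new query adds to $\mathcal V$ at most one unit vector $e\perp\mathcal V$, and $e$ is determined by the history. This increases $\Xi$ by at most $\sum_i\ip{u_i}e^2$. By invariance, the conditional mean of this sum is at most $M/(d-M-N)$. The total $\Sigma$ of these sums over the $N$ rounds therefore has mean at most $NM/(d-M-N)$.

Showing a new vector $u_j$ adds $e=(u_j-\mathsf Pu_j)/\|u_j-\mathsf Pu_j\|$ to $\mathcal V$. If $\Xi\le1/2$, every other unshown $u_i$ satisfies
\[
\ip{u_i}e^2=\frac{\ip{\mathsf Pu_i}{\mathsf Pu_j}^2}{1-\|\mathsf Pu_j\|^2}\le2\Xi^2\le\Xi .
\]
So $\Xi$ at most doubles, and this happens at most $M$ times. On the event $2^M\Sigma\le\min\{1/2,\epsilon'^2\}$, we thus have $\Xi\le\epsilon'^2$ throughout. The probability of this event tends to $1$ uniformly, by Markov's inequality. Just after $x_n$ has been added to $\mathcal V$, we have $|\ip{u_i}{x_n}|\le\sqrt\Xi\,\|x_n\|$ for all $i\notin I_{n-1}$.
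\end{proof}

\end{document}
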